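\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\dif}{\mathrm{d}}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\sP}{\mathscr P}
\newcommand{\sF}{\mathscr F}
\newcommand{\cM}{\mathcal M}
\newcommand{\V}[1]{\mathopen{\updownarrow}#1\mathclose{\updownarrow}}

\title{\bf Well-posedness of McKean--Vlasov multivalued stochastic differential
equations with law-dependent oblique subgradients and bounded diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study McKean--Vlasov multivalued stochastic differential equations in which the
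subgradients of a convex function $\Pi\ge0$ are multiplied by a bounded, symmetric,
uniformly positive matrix $H(x,\mu)$. Wu, Hu and Yuan stated strong well-posedness
for $H$ independent of the law $\mu$. We prove it for $H$ that is merely Lipschitz
in $\mu$ for the distance $W_2$. We assume that the coefficients are
time-homogeneous and Lipschitz, that $\nabla_xH$ is Lipschitz in $x$, that the
diffusion coefficient is bounded (it may be degenerate), that the domain of $\Pi$
has an interior point, and that $|x_0|^2+\Pi(x_0)$ has an exponential moment.
Uniqueness holds among solutions whose supremum has a finite fourth moment. The main
step is to show that the marginal laws form a curve of finite $W_2$-length. Two
examples show that both existence and uniqueness can fail for a diffusion
coefficient of linear growth, so the earlier statement needs a correction.
\end{abstract}

\section{Introduction}

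A diffusion reflected in a convex set, or driven by a singular convex potential
$\Pi$, solves a multivalued stochastic differential equation whose drift contains
$-\partial\Pi$. The theory of such equations rests on the monotonicity of
$\partial\Pi$; see C\'epa \cite{C}. Monotonicity is lost when the reflection is
oblique, a case studied by Lions and Sznitman \cite{LS} and by Dupuis and Ishii
\cite{DI}. Gassous, R\u a\c scanu and Rotenstein \cite{GRR} introduced the equation
with oblique subgradients
\[
\dif x_t+H(x_t)\partial\Pi(x_t)\dif t\ni f(t,x_t)\dif t+g(t,x_t)\dif B_t .
\]
They solved it for $H\in C_b^2$. Their potential has a closed domain, which lies
within bounded distance of the centres of its inscribed balls of some fixed radius,
and satisfies $|\Pi(x)-\Pi(y)|\le L+L|x-y|$ there.

Reflected McKean--Vlasov equations go back to Sznitman \cite{S}. Later work on
reflected and multivalued equations includes \cite{Chi,ADRST,NW,HST}, where the law
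enters the drift and the diffusion but not the direction of reflection. In
\cite{BCCH} the direction does depend on the law, but the constraint is a smooth
condition on the law and the reflection is normal to it.

Wu, Hu and Yuan \cite{WHY} combined the two subjects in the equation
\begin{equation}\label{eq}
\begin{cases}
\dif x_t+H(x_t,\mu_t)\partial\Pi(x_t)\dif t\ni f(x_t,\mu_t)\dif t+g(x_t,\mu_t)\dif B_t,
\quad t\in[0,T],\\
\mu_t=\text{the law of }x_t,\qquad x_0\text{ given}.
\end{cases}
\end{equation}
Their Theorem 3.2 states weak existence. Their Theorem 3.3 states strong existence
and uniqueness for Lipschitz coefficients, provided that $H$ does not depend on
$\mu$.\footnote{We also recall a later paper of Duan and Wu on propagation of chaos
for equations with oblique subgradients. We could not consult it and make no
comparison with it.}

There is a reason for this restriction. Following \cite{LS,GRR}, one compares two
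solutions in the metric $H^{-1}(x_t,\mu_t)$, which restores monotonicity up to lower
order terms. This metric must be a semimartingale. But the increments of $x$ give
only H\"older continuity of $t\mapsto\mu_t$, and It\^o's formula is not available
for a Lipschitz function of a measure. We remove the restriction by proving that
$t\mapsto\mu_t$ is more regular than the increments of $x$ suggest.

Our results are the following.
\begin{itemize}
\item Let $f,g,H$ be Lipschitz in $(x,\mu)$, with $H$ symmetric, bounded and
uniformly positive. Suppose that $g$ is bounded, that $\nabla_xH$ is Lipschitz in
$x$, and that the domain $D(\Pi)$ has an interior point. Then \eqref{eq} has a
strong solution from every point of $D(\Pi)$, and more generally whenever
$|x_0|^2+\Pi(x_0)$ has an exponential moment. It is unique among solutions with
$\mE\sup_t|x_t|^4<\infty$ (Theorem \ref{main}). We need no differentiability in
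$\mu$, no ellipticity of $g$, and none of the above conditions of \cite{GRR} on $\Pi$.
\item Under the same assumptions $W_2(\mu_s,\mu_t)\le C(t^{1/4}-s^{1/4})$ for
$s\le t$. The solution has Gaussian tails and depends H\"older continuously on $x_0$.
\item The boundedness of $g$ cannot be replaced by linear growth. Examples
\ref{exblow} and \ref{exnon} satisfy all the hypotheses of \cite[Theorems 3.2 and
3.3]{WHY}, with $H$ smooth and independent of $\mu$. The first has no solution and
the second has two. Those theorems therefore do not hold as stated.
\end{itemize}
The condition on $\nabla_xH$ is weaker than that of \cite{GRR}. It is not listed in
\cite{WHY}, but the proof there uses a semimartingale decomposition of
$(H^{-1}(x_t)+H^{-1}(x'_t))^{1/2}$, which Lipschitz continuity does not provide. We
make no claim of well-posedness for $H$ that is only Lipschitz in $x$, and we do not
consider the control problem of \cite{WHY}.

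The length estimate comes from comparing a solution with a slowed-down copy of
itself, coupled to it by Brownian scaling. Deducing time regularity from scaling and
stability is an idea of B\'enilan and Crandall \cite{BC}. Here the stability estimate
itself requires a bound on the length, and a continuity argument closes the loop.
The stability estimate also requires exponential moments, as in the treatment of
locally Lipschitz interactions in \cite{BCC}. We obtain them for a general $\Pi$ by
following the solution with an absolutely continuous process.

Section 2 contains notation and facts about subdifferentials. Section 3 contains the
estimates, the theorem and the examples. The letters $c,C$ denote positive constants
that may change from line to line.

\section{Notations, Subdifferential operators}

\subsection{Notations}
We work on a filtered probability space $(\Omega,\sF,(\sF_t),P)$ satisfying the
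usual conditions, with a $d$-dimensional $(\sF_t)$-Brownian motion $B$. We write
$|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|_p$ for the
norm of $L^p(\Omega)$. The variation of $k$ on $[s,t]$ is $\V{k}_s^t$, and
$\dif\V{k}$ is the corresponding measure. The space $\sP_2(\mR^m)$ of probability
measures with finite second moment carries the Wasserstein distance $W_2$, and
$\delta_0$ is the Dirac mass at $0$.

An integrable function $v\ge0$ is called a \emph{speed} of a curve $(\nu_t)$ in
$\sP_2(\mR^m)$ if $W_2(\nu_s,\nu_t)\le\int_s^tv_u\dif u$ for all $s\le t$. If a curve
has a speed, then its metric derivative
$|\dot\nu|(t)=\lim_{u\to0}W_2(\nu_{t+u},\nu_t)/|u|$ exists for a.e.\ $t$ and is its
smallest speed \cite[Theorem 1.1.2]{AGS}.

\subsection{Subdifferential operators}
Throughout, $\Pi:\mR^m\to[0,\infty]$ is convex and lower semicontinuous, and
$D(\Pi)=\{\Pi<\infty\}$ has an interior point. After a translation there are $r,M>0$
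such that
\begin{equation}\label{ball}
\Pi(x)\le M\quad\text{for }|x|\le r .
\end{equation}
Let $x,k:[0,T]\to\mR^m$ be continuous, with $k$ of finite variation. As in
\cite{GRR,WHY}, we write $\dif k\in\partial\Pi(x)\dif t$ if
\begin{equation}\label{vi}
\int_s^t\langle y_u-x_u,\dif k_u\rangle+\int_s^t\Pi(x_u)\dif u\le\int_s^t\Pi(y_u)\dif u
\end{equation}
for all $s\le t$ and all continuous $y$. The choice $y=0$ gives
\begin{equation}\label{intPi}
\int_0^T\Pi(x_t)\dif t\le MT+\V{k}_0^T\,\sup_t|x_t| .
\end{equation}
In particular $x$ takes its values in $\overline{D(\Pi)}$. The first part of the
next lemma is a version of C\'epa's inequality \cite{C} with a moving centre.

\begin{lem}\label{cepa}
Let $\dif k\in\partial\Pi(x)\dif t$. The following inequalities between measures hold.
\begin{itemize}
\item[\rm(i)] If $y$ is continuous with $\int_0^T\Pi(y_t)\dif t<\infty$, and
$\eta:[0,T]\to[0,1]$ is continuous, then
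\[
\langle x-(1-\eta)y,\dif k\rangle\ge r\eta\,\dif\V{k}+\big(\Pi(x)-\Pi(y)-\eta M\big)\dif t .
\]
\item[\rm(ii)] If also $\dif k'\in\partial\Pi(x')\dif t$, then
$\langle x-x',\dif k-\dif k'\rangle\ge0$.
\end{itemize}
\end{lem}
\begin{proof}
For (i), use the test function $(1-\eta)y+\eta re$ in \eqref{vi}, where $e$ is
continuous and $|e|\le1$. The value of $\Pi$ there is at most $\Pi(y)+\eta M$. Then
take the supremum over $e$. For (ii), test both inequalities with $(x+x')/2$ and add.
\end{proof}

We use a variant of the Moreau--Yosida approximation that has a bounded gradient.
Put $\chi(z)=\sqrt{1+|z|^2}-1$ and, for $\epsilon>0$,
\[
\Pi_\epsilon(x)=\min_{z\in\mR^m}\big\{\Pi(z)+\epsilon^{-1}\chi(x-z)\big\}.
\]
Let $J_\epsilon x$ be the unique minimizer. Then:
\begin{itemize}
\item[(a)] $0\le\Pi_\epsilon\le\Pi$ and $\chi(x-J_\epsilon x)\le\epsilon\Pi_\epsilon(x)$;
\item[(b)] $\Pi_\epsilon$ is convex and $C^1$, and both $\epsilon\Pi_\epsilon$ and
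$\epsilon\nabla\Pi_\epsilon$ are $1$-Lipschitz;
\item[(c)] $\nabla\Pi_\epsilon(x)=\epsilon^{-1}\nabla\chi(x-J_\epsilon x)\in\partial\Pi(J_\epsilon x)$.
\end{itemize}
Indeed, (a) is clear. For (b), note that $|\nabla\chi|\le1$ and
$0<\nabla^2\chi\le\mathrm{Id}$, that an infimal convolution of convex functions is
convex, and that an infimum preserves Lipschitz and semiconcavity bounds. Finally,
(c) is the first order condition at the minimizer.

\subsection{Solutions of Eq.\ \eqref{eq}}
\begin{defn}\label{sol}
Let $x_0$ be $\sF_0$-measurable. A \emph{solution} of \eqref{eq} is a pair $(x,k)$ of
continuous adapted processes such that
\begin{itemize}
\item[(i)] $\mE\sup_{t\le T}|x_t|^4<\infty$;
\item[(ii)] almost surely $k_0=0$, $k$ has finite variation and
$\dif k\in\partial\Pi(x)\dif t$;
\item[(iii)] for all $t\le T$, with $\mu_s$ the law of $x_s$,
\[
x_t+\int_0^tH(x_s,\mu_s)\dif k_s=x_0+\int_0^tf(x_s,\mu_s)\dif s+\int_0^tg(x_s,\mu_s)\dif B_s .
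\]
\end{itemize}
It is \emph{strong} if it is adapted to the augmented filtration generated by $x_0$
and $B$.
\end{defn}
Condition (i) is automatic when $D(\Pi)$ is bounded.

\section{Main Results}

We make the following assumptions, in which $x,y\in\mR^m$ and
$\mu,\nu\in\sP_2(\mR^m)$ are arbitrary. The first two are those of \cite{WHY},
without the normalization $f(0,\delta_0)=g(0,\delta_0)=0$.
\begin{itemize}
\item[(A1)] $|f(0,\delta_0)|\le L$, and
\[
|f(x,\mu)-f(y,\nu)|+|g(x,\mu)-g(y,\nu)|\le L\big(|x-y|+W_2(\mu,\nu)\big).
\]
\item[(A2)] $H(x,\mu)$ is symmetric, $a_H\mathrm{Id}\le H(x,\mu)\le b_H\mathrm{Id}$
with $a_H>0$, and
\[
|H(x,\mu)-H(y,\nu)|+|H^{-1}(x,\mu)-H^{-1}(y,\nu)|\le L\big(|x-y|+W_2(\mu,\nu)\big).
\]
\item[(A3)] $|g(x,\mu)|\le L$ whenever $x$ and the support of $\mu$ lie in
$\overline{D(\Pi)}$.
\item[(A4)] $\mE\exp\big(\alpha(|x_0|^2+\Pi(x_0))\big)\le M_0$ for some $\alpha>0$
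and $M_0<\infty$.
\item[(A5)] $H(\cdot,\mu)\in C^1$ and $|\nabla_xH(x,\mu)-\nabla_xH(y,\mu)|\le L|x-y|$.
\end{itemize}
If $D(\Pi)$ is bounded, (A3) follows from (A1) after enlarging $L$. Condition (A4)
holds for every deterministic $x_0\in D(\Pi)$, and (A5) is void if $H$ depends on
$\mu$ only.

Composing $g$ with the projection onto the ball of radius $L$ does not change the
solutions. Whenever (A3) is assumed, we may and do suppose that $|g|\le L$
everywhere. A constant is called \emph{structural} if it depends only on
$m,d,L,a_H,b_H,r,M$. Other constants may also depend on $T,\alpha,M_0$, but on
nothing else unless this is indicated.

\subsection{A priori estimates}

\begin{lem}\label{apriori}
Assume {\rm(A1)--(A4)}. There are $c,C>0$ such that every solution of \eqref{eq}
satisfies, for $0<h\le1$ and $[s,s+h]\subset[0,T]$,
\[
\mE\exp\Big(c\sup_{t\le T}|x_t|^2\Big)\le C,\qquad
\mE\exp\big(c\,h^{-1/4}\V{k}_s^{s+h}\big)\le C .
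\]
\end{lem}

\begin{proof}
We apply Lemma \ref{cepa}(i) with a centre $y_t$ that stays so close to $x_t$ that
the oscillation of $H$ is dominated by the term $r\eta\,\dif\V{k}$.

\medskip\noindent\emph{Step 1: an energy inequality.}
All constants in this step are structural, including $\varrho\in(0,1]$ and
$\gamma_0\ge1$, which are chosen below. Let $\kappa=\sqrt{a_H}/2$. Take parameters
$R\ge K\ge1$, $\gamma\ge\gamma_0$ and $\beta\ge0$, and put
\[
R_t=Re^{Kt},\qquad N_t=\gamma^2R_t^2,\qquad \eta_t=\frac{\kappa}{\gamma R_t^2},
\qquad\beta_t=\beta\mathbf 1_{[s,s+h)}(t).
\]
We require $\gamma_0\ge2\kappa$, so that $\eta\le1/2$. Suppose that
\begin{equation}\label{second}
W_2(\mu_t,\delta_0)\le2R_t\quad\text{for }t\le T .
\end{equation}
Call a curve $(\nu_t)_{t\le T}$ \emph{$R$-admissible} if it has a speed
$v\in L^2(0,T)$ and $W_2(\mu_t,\nu_t)\le\varrho/R_t$ for all $t$. Such curves exist:
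take the marginals of a fine piecewise linear interpolation of $x$. Fix one, and let
$\sigma=T\wedge\inf\{t:|x_t|\ge R_t\}$.

Set $y_0=x_0$. On $\{\sigma>0\}$ we solve, path by path, the ordinary differential
equation $\dot y_t=\lambda_t(x_t-y_t)$, where
\begin{gather*}
z_t=x_t-(1-\eta_t)y_t,\qquad A_t=H^{-1}(y_t,\nu_t),\qquad
q_t=N_t\langle A_tz_t,z_t\rangle,\\
\vartheta_t=\beta_t+(1-q_t)^{-2},\qquad\lambda_t=2N_t\vartheta_t .
\end{gather*}
Since $N_t\eta_t^2R_t^2=a_H/4$, we have $q_0\le1/4$. The right-hand side is locally
Lipschitz in $y$ on $\{q<1\}$. Hence there is a unique adapted solution up to time
$\sigma$, unless $q$ approaches $1$ earlier. We work on its interval of existence.

The point $y_t$ is a weighted average of $x_0$ and $(x_u)_{u\le t}$. Thus
$|y_t|\le\sup_{u\le t}|x_u|\le R_t$. By Jensen's inequality $\Pi(y_t)\le p_t$, where
\[
\dot p_t=\lambda_t(\Pi(x_t)-p_t),\qquad p_0=\Pi(x_0).
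\]
From $q<1$ and $x-y=z-\eta y$ we get
\begin{equation}\label{sizes}
|z|+\eta|y|+|x-y|\le CN^{-1/2},\quad|\dot y|\le CN^{1/2}\vartheta,\quad
|\dot A|\le L(|\dot y|+v).
\end{equation}
Also $|f(x_t,\mu_t)|\le CR_t$, by \eqref{second}.

Let $F_t=p_t+\beta_tq_t+(1-q_t)^{-1}$. It jumps up by at most $\beta$ at time $s$
and down at time $s+h$. At other times It\^o's formula gives
$\dif F=\dif\Lambda_1+(\Lambda_2+\Lambda_3)\dif t+\dif\cM$. Here, with $f,g,H$
evaluated at $(x_t,\mu_t)$,
\begin{align*}
\dif\Lambda_1&=\dif p-\lambda\langle Az,H\dif k\rangle,\qquad
\Lambda_2=-\lambda(1-\eta)\langle Az,\dot y\rangle,\qquad
\dif\cM=\lambda\langle Az,g\,\dif B\rangle,\\
\Lambda_3&=\vartheta\big[2Kq+N\langle\dot Az,z\rangle+2N\langle Az,f-2K\eta y\rangle
+N\operatorname{Tr}(g^*Ag)\big]+\frac{4N^2|g^*Az|^2}{(1-q)^3}.
\end{align*}

We first estimate $\Lambda_1$. We have $|AH-\mathrm{Id}|\le C(|x-y|+\varrho/R_t)$
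and $\lambda\eta=2\kappa\gamma\vartheta$. In Lemma \ref{cepa}(i), multiplied by
$\lambda$, the term $\lambda(\Pi(x)-\Pi(y))\dif t$ is at least $\dif p$. Therefore
\[
\dif\Lambda_1\le-\big(2\kappa r\gamma-C(1+\varrho\gamma)\big)\vartheta\,\dif\V{k}
+2\kappa M\gamma\vartheta\,\dif t
\le-\kappa r\gamma\vartheta\,\dif\V{k}+CN\vartheta\,\dif t ,
\]
once $\varrho$ is small and $\gamma_0$ is large. This fixes $\varrho$.

Next, $\langle Az,z-\eta y\rangle\ge\frac12\langle Az,z\rangle-\frac12\eta^2\langle Ay,y\rangle$
and $N\eta^2\langle Ay,y\rangle\le1/4$. Hence
\[
\Lambda_2\le-2(1-\eta)N\vartheta^2\big(q-\tfrac14\big)
\le-\tfrac14N\vartheta^2+CN(1+\beta_t^2).
\]
The last inequality is clear if $q\ge1/2$. If $q<1/2$, it follows from
$\vartheta\le\beta_t+4$.

Finally, $K\le N$, $R_t\le N^{1/2}$, $\vartheta\ge1$ and
$(1-q)^{-3}\le\vartheta^{3/2}$. By \eqref{sizes} and Young's inequality,
\[
\Lambda_3+CN\vartheta\le C\big(N^{1/2}\vartheta^2+v\vartheta+N\vartheta^{3/2}\big)
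\le\tfrac18N\vartheta^2+C\Big(N+\frac{v^2}N\Big)
\]
if $\gamma_0$ is large, because $N\ge\gamma_0^2$. We fix $\gamma_0$ so large that
\eqref{sizes} also gives
\begin{equation}\label{close}
|x_t-y_t|\le\frac{\varrho}{2R_t}.
\end{equation}
Adding the three estimates, we obtain
\begin{equation}\label{dF}
\dif F+\kappa r\gamma\vartheta\,\dif\V{k}+\tfrac18N\vartheta^2\dif t
\le C\Big(N(1+\beta_t^2)+\frac{v^2}N\Big)\dif t+\dif\cM .
\end{equation}

Let $\zeta\ge0$ be the supremum of $\cM_t-\frac1{16}\int_0^tN\vartheta^2\dif u$ over
the interval of existence, with $\zeta=0$ if $\sigma=0$. Since
$\dif\langle\cM\rangle\le CN\vartheta^2\dif t$, the exponential supermartingale
inequality gives $P(\zeta>u)\le e^{-cu}$. By \eqref{dF}, $F$ is almost surely
bounded. So $q$ stays away from $1$, and $y$ exists on all of $[0,\sigma]$.
Integrating \eqref{dF} and using \eqref{sizes}, we find for $t\le\sigma$
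\begin{equation}\label{energy}
\gamma\int_0^t\vartheta\,\dif\V{k}+\int_0^t|\dot y|^2\dif u
\le C\Big(1+\beta+\Pi(x_0)+\zeta+\int_0^t\Big(N(1+\beta_u^2)+\frac{v^2}N\Big)\dif u\Big).
\end{equation}
For $\gamma=\gamma_0$ and $\beta=0$ this yields, with a structural $C_1\ge1$,
\begin{equation}\label{energy0}
\int_0^t|\dot y|^2\dif u\le C_1\Big(1+\Pi(x_0)+\zeta+\frac{R_t^2}K
+\frac1{R^2}\int_0^Tv^2\dif u\Big),\qquad t\le\sigma .
\end{equation}
From now on $K=32\sqrt{C_1}$.

\medskip\noindent\emph{Step 2: choice of the curve $\nu$.}
Let $X=\sup_{t\le T}e^{-Kt}|x_t|$. Call $R$ \emph{good} if $R\ge K$ and
\[
\|X\mathbf 1_{\{X\ge R\}}\|_2\le\frac{\varrho}{4R}\,e^{-2KT}.
\]
Since $\mE X^4<\infty$, every sufficiently large $R$ is good; for the moment the
threshold depends on the solution. A good $R$ satisfies \eqref{second}.

Fix a good $R$. Let $\mathcal E<\infty$ be the infimum of $\int_0^Tv^2\dif t$ over
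all $R$-admissible curves and their speeds. Choose a curve with
$\int_0^Tv^2\dif t\le\mathcal E+1$, and apply Step 1 with $\gamma=\gamma_0$ and
$\beta=0$. On $\{X<R\}$ we have $\sigma=T$, and \eqref{close} holds for all $t$. On
$\{X\ge R\}$ we have $|x_t-y_{t\wedge\sigma}|\le2e^{KT}X$. Thus
$\|x_t-y_{t\wedge\sigma}\|_2\le\varrho/R_t$. The laws of $y_{t\wedge\sigma}$
therefore form another $R$-admissible curve, with speed
$\|\dot y_t\mathbf 1_{\{t<\sigma\}}\|_2$. Taking expectations in \eqref{energy0} at
$t=\sigma$, we get
\[
\mathcal E\le CR^2+C_1R^{-2}(\mathcal E+1)\le CR^2+\tfrac12(\mathcal E+1).
\]
Hence the chosen curve satisfies
\begin{equation}\label{vbound}
\int_0^Tv^2\dif t\le C_2R^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian tails.}
Keep the setting of Step 2. By (A4) and the tail bound for $\zeta$, the event
\[
\big\{|x_0|\le R/8,\ \ 1+\Pi(x_0)+\zeta+C_2\le R^2/K\big\}
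\]
has probability at least $1-Ce^{-cR^2}$. On this event
$\int_0^t|\dot y|^2\dif u\le2C_1R_t^2/K$ for all $t\le\sigma$. Cut $[0,t]$ into
intervals of length $1/K$, starting from the right, and apply the Cauchy--Schwarz
inequality on each. This gives
\[
\int_0^t|\dot y|\dif u\le\frac{\sqrt{2C_1}}K\,R_t\sum_{j\ge0}e^{-j}\le\frac{R_t}8 .
\]
With \eqref{close} we get $|x_t|<R_t/2$ for $t\le\sigma$. This forces $\sigma=T$ and
$X<R/2$. We have proved that
\begin{equation}\label{tail}
P(X\ge R/2)\le Ce^{-cR^2}\quad\text{for every good }R .
\end{equation}

Suppose that all numbers in $[R,\infty)$ are good. Integrating \eqref{tail}, we
obtain $\|X\mathbf 1_{\{X\ge u\}}\|_2\le Ce^{-cu^2}$ for all $u\ge R/2$. So there is
a constant $R_*$, independent of the solution, such that if also $R\ge R_*$, then all
numbers in $[R/2,\infty)$ are good. Starting from a very large $R$ and halving
repeatedly, we conclude that every $R\ge R_*$ is good. Now \eqref{tail} gives the
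first estimate of the lemma.

\medskip\noindent\emph{Step 4: the variation of $k$.}
Let $R\ge R_*$. Apply Step 1 with the curve of Step 2 and with
$\gamma=\gamma_0h^{-1/4}$, $\beta=h^{-1/2}$. The event
$\{X<R,\ \Pi(x_0)+\zeta\le R^2\}$ has probability at least $1-Ce^{-cR^2}$. On this
event \eqref{energy}, \eqref{vbound} and $\beta^2h=1$ give
\[
\gamma\beta\,\V{k}_s^{s+h}\le C(\beta+\gamma^2R^2),\qquad\text{and so}\qquad
\V{k}_s^{s+h}\le Ch^{1/4}R^2 .
\]
As $R\ge R_*$ is arbitrary, the second estimate follows.
\end{proof}

\subsection{Stability and the length of the curve of laws}

In the next lemma only one of the two curves of laws is required to have finite
length.

\begin{lem}\label{stab}
Assume {\rm(A1)--(A3)} and {\rm(A5)}, and let $c_*,C_*>0$. There are $\tau\in(0,1]$
and $C$, depending only on $c_*,C_*$ and structural constants, with the following
property. Let $I=[s,s+h]\subset[0,T]$ with $0<h\le\tau$. Let $x,x'$ be continuous
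adapted processes on $I$, with suprema in $L^4$ and marginals $\mu_t,\mu'_t$, such that
\begin{align*}
\dif x&=-H(x,\mu)\dif k+f(x,\mu)\dif t+g(x,\mu)\dif B,\\
\dif x'&=-H(x',\mu')\dif k'+f(x',\mu')\dif t+g(x',\mu')\dif B+\dif V+G\,\dif B,
\end{align*}
and $\langle x-x',\dif k-\dif k'\rangle\ge-\dif S$. Here $k,k',V,S$ are continuous,
adapted and of finite variation, $S$ is nondecreasing with $S_s=0$, and $G$ is
progressively measurable. Put
\[
\Gamma_t=\V{k}_s^t+\V{k'}_s^t+\int_s^t\big(1+|f(x_u,\mu_u)|\big)\dif u ,
\]
and suppose that
\begin{itemize}
\item[\rm(i)] $\mE\exp(c_*h^{-1/4}\Gamma_{s+h})\le C_*$;
\item[\rm(ii)] $(\mu_t)_{t\in I}$ has a speed $v$ with $\int_Iv\,\dif t\le1$.
\end{itemize}
Then $\big\|\sup_I|x-x'|\big\|_2\le C\Delta$, where
\[
\Delta=\|x_s-x'_s\|_4+\big\|\V{V}_s^{s+h}\big\|_4
+\Big\|S_{s+h}+\int_I|G|^2\dif t\Big\|_2^{1/2}.
\]
\end{lem}

\begin{proof}
Extend $\mu_t$ by constants outside $I$, and mollify $(t,\xi)\mapsto H^{-1}(\xi,\mu_t)$
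in both variables. By (A2), (A5) and (ii), we obtain smooth symmetric matrices
$A^n(t,\xi)$ such that
\[
b_H^{-1}\mathrm{Id}\le A^n\le a_H^{-1}\mathrm{Id},\quad
|\nabla_\xi A^n|+|\nabla^2_\xi A^n|\le C,\quad|\partial_tA^n|\le Lv_n(t),\quad
\int_Iv_n\dif t\le1,
\]
and $\varepsilon_n:=\sup_{t,\xi}|A^n(t,\xi)-H^{-1}(\xi,\mu_t)|\to0$. Put
\[
e=x-x',\qquad Q_t=\langle A^n(t,x_t)e_t,e_t\rangle,\qquad
w=\varepsilon_n+\big\|\sup\nolimits_I|e|\big\|_2 .
\]
The number $w$ is deterministic and bounds $W_2(\mu_t,\mu'_t)$. Both
$A^n(t,x_t)H(x_t,\mu_t)$ and $A^n(t,x_t)H(x'_t,\mu'_t)$ differ from the identity by
at most $C(|e_t|+w)$. Hence
\[
-\langle A^ne,H(x,\mu)\dif k-H(x',\mu')\dif k'\rangle\le\dif S+C|e|(|e|+w)\dif\Gamma .
\]
Since $g$ is bounded, the semimartingale $A^n(t,x_t)$ has a bounded diffusion
coefficient, and its finite variation part is dominated by $C(\dif\Gamma+v_n\dif t)$.
The diffusion coefficient of $e$ is at most $C(|e|+w+|G|)$. It\^o's formula gives
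\[
\dif Q\le C_3Q(\dif\Gamma+v_n\dif t)+C\sqrt Q\,(w\,\dif\Gamma+\dif\V{V})
+C(w^2+|G|^2)\dif t+2\dif S+\dif\cM,
\]
where $\cM$ is a local martingale with
$\dif\langle\cM\rangle\le CQ(Q+w^2+|G|^2)\dif t$.

Let $Y_t=Q_t\exp\big(-C_3(\Gamma_t+\int_s^tv_n\dif u)\big)$ and $Z=\sup_I\sqrt Y$.
Then $Z\in L^4$. The weight is at most $1$ and removes the first term on the right.
Take the supremum over $I$ and then the $L^2$ norm. The Burkholder--Davis--Gundy and
H\"older inequalities give
\[
\|Z\|_4^2\le C\|Z\|_4\big(w\|\Gamma_{s+h}\|_4+\sqrt h\,\|Z\|_4+\sqrt h\,w+\Delta\big)
+C(hw^2+\Delta^2).
\]
By (i), $\|\Gamma_{s+h}\|_4\le Ch^{1/4}$. So $\|Z\|_4\le C(h^{1/4}w+\Delta)$ if
$\tau$ is small. For small $\tau$, (i) also gives $\|\exp(C_3\Gamma_{s+h})\|_4\le C$.
Thus
\[
\big\|\sup\nolimits_I|e|\big\|_2\le C\|\exp(C_3\Gamma_{s+h})\|_4\|Z\|_4
\le C(h^{1/4}w+\Delta).
\]
Choose $\tau$ with $C\tau^{1/4}\le1/2$ and let $n\to\infty$.
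\end{proof}

Now consider the penalized equation
\begin{equation}\label{pen}
\dif x^\epsilon_t=b_\epsilon(x^\epsilon_t,\mu^\epsilon_t)\dif t
+g(x^\epsilon_t,\mu^\epsilon_t)\dif B_t,\qquad x^\epsilon_0=x_0,\qquad
b_\epsilon=f-H\nabla\Pi_\epsilon ,
\end{equation}
where $\mu^\epsilon_t$ is the law of $x^\epsilon_t$. By (b), its coefficients are
globally Lipschitz. It therefore has a strong solution, which is unique pathwise and
in law and has moments of all orders; see, e.g., \cite[Section 4.2]{CD}. With
$k^\epsilon_t=\int_0^t\nabla\Pi_\epsilon(x^\epsilon_u)\dif u$, the pair
$(x^\epsilon,k^\epsilon)$ solves \eqref{eq} for the potential $\Pi_\epsilon$. By (a),
this potential satisfies \eqref{ball} and (A4) with the same constants as $\Pi$. So
Lemma \ref{apriori} holds for $(x^\epsilon,k^\epsilon)$, uniformly in $\epsilon$.

\begin{lem}\label{length}
Assume {\rm(A1)--(A5)}. There is $C$ such that, for every $\epsilon>0$, the function
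$Ct^{-3/4}$ is a speed of $(\mu^\epsilon_t)_{t\le T}$.
\end{lem}

\begin{proof}
Fix $\epsilon$. Let $0\le s<t\le T$, $h=t-s$ and $a\in[\frac12,1]$. Let $x'$, with
marginals $\mu'_u$, solve on $[s,t]$ the McKean--Vlasov equation
\begin{equation}\label{slow}
\dif x'_u=a\,b_\epsilon(x'_u,\mu'_u)\dif u+\sqrt a\,g(x'_u,\mu'_u)\dif B_u,\qquad
x'_s=x^\epsilon_s .
\end{equation}
The process $u\mapsto x^\epsilon_{s+a(u-s)}$ solves the same equation with the
Brownian motion $a^{-1/2}(B_{s+a(u-s)}-B_s)$. It therefore has the same law as $x'$.
In particular
\begin{equation}\label{couple}
W_2(\mu^\epsilon_t,\mu^\epsilon_{t-(1-a)h})\le\|x^\epsilon_t-x'_t\|_2 .
\end{equation}

First take $s=0$. The usual Gronwall estimate for \eqref{pen} and \eqref{slow} bounds
the right-hand side of \eqref{couple} by $C_\epsilon(1-a)\sqrt t$, where $C_\epsilon$
depends on $\epsilon$. Thus
$W_2(\mu^\epsilon_t,\mu^\epsilon_{t-u})\le C_\epsilon ut^{-1/2}$ for $0\le u\le t/2$.
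As $\mu^\epsilon$ is continuous at $0$, it has the speed $C_\epsilon t^{-1/2}$. Hence
\[
\ell(s,t)=\int_s^t|\dot\mu^\epsilon|(u)\dif u
\]
is finite and continuous.

To obtain a bound that is uniform in $\epsilon$, write \eqref{slow} in the form used
in Lemma \ref{stab}, with
\[
\dif k'=\nabla\Pi_\epsilon(x')\dif u,\qquad\dif V=(a-1)b_\epsilon(x',\mu')\dif u,
\qquad G=(\sqrt a-1)g(x',\mu').
\]
Since $\nabla\Pi_\epsilon$ is monotone, we can take $S=0$. The variation
$\V{k'}_s^t$ has the law of $a^{-1}\V{k^\epsilon}_s^{s+ah}$. For $h\le1$, Lemma
\ref{apriori} and H\"older's inequality therefore give condition (i) of Lemma
\ref{stab} and the bound $\Delta\le C(1-a)h^{1/4}$. The constants do not depend on
$\epsilon,a,s,t$.

Suppose that $t-s\le\tau$ and $\ell(s,t)\le1$. Then Lemma \ref{stab} bounds the
right-hand side of \eqref{couple} by $C_4(1-a)h^{1/4}$. Divide by $(1-a)h$ and let
$a\uparrow1$. Whenever the metric derivative exists at $t$, we get
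\begin{equation}\label{speed}
|\dot\mu^\epsilon|(t)\le C_4(t-s)^{-3/4}.
\end{equation}
Integrating, we see that for $t-s\le\tau$,
\[
\ell(s,t)\le1\quad\text{implies}\quad\ell(s,t)\le4C_4(t-s)^{1/4}.
\]
Choose $\tau_1\le\tau$ with $4C_4\tau_1^{1/4}\le1/2$. The function $\ell(s,\cdot)$ is
continuous and vanishes at $s$, so it cannot reach $1$ while $t-s\le\tau_1$. Hence
\eqref{speed} holds for all such $s$ and $t$ at which the derivative exists. The
choice $s=(t-\tau_1)^+$ gives
$|\dot\mu^\epsilon|(t)\le C_4(t\wedge\tau_1)^{-3/4}\le Ct^{-3/4}$ for a.e.\ $t$.
\end{proof}

\begin{lem}\label{gap}
Assume {\rm(A1)--(A4)}. Then
$D_\epsilon:=\sup_{t\le T}|x^\epsilon_t-J_\epsilon x^\epsilon_t|$ tends to $0$ in
$L^8$ as $\epsilon\to0$.
\end{lem}

\begin{proof}
By \eqref{intPi} and Lemma \ref{apriori}, $\int_0^T\Pi_\epsilon(x^\epsilon_t)\dif t$
is bounded in $L^8$. Divide $[0,T]$ into $n\ge T$ equal intervals. By Lemma
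\ref{apriori} and the equation, the oscillation of $x^\epsilon$ on each of them has
$L^8$ norm at most $Cn^{-1/4}$. The largest oscillation thus has $L^8$ norm at most
$Cn^{-1/8}$. The function $\epsilon\Pi_\epsilon$ is $1$-Lipschitz. Comparing
$\epsilon\Pi_\epsilon(x^\epsilon_t)$ with its mean over the interval containing $t$,
we get
\[
\big\|\sup\nolimits_t\epsilon\Pi_\epsilon(x^\epsilon_t)\big\|_8\le C(n\epsilon+n^{-1/8}).
\]
Let $\epsilon\to0$ and then $n\to\infty$. The claim follows from (a) and the identity
$|z|^2=\chi(z)^2+2\chi(z)$.
\end{proof}

\subsection{Existence and uniqueness}

\begin{thm}\label{main}
Let $\Pi:\mR^m\to[0,\infty]$ be convex and lower semicontinuous, with
$\operatorname{Int}D(\Pi)\ne\emptyset$. Assume {\rm(A1)--(A5)} and let $T>0$.
\begin{itemize}
\item[\rm(1)] Eq.\ \eqref{eq} has a strong solution $(x,k)$ on $[0,T]$. Among
solutions in the sense of Definition \ref{sol}, it is unique pathwise and in law.
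\item[\rm(2)] It satisfies the estimates of Lemma \ref{apriori}, and
\[
W_2(\mu_s,\mu_t)\le C\big(t^{1/4}-s^{1/4}\big),\qquad0\le s\le t\le T .
\]
\item[\rm(3)] There is $\theta\in(0,1)$ such that, if $x'$ is the solution for
another initial value $x'_0$ satisfying {\rm(A4)} with the same $\alpha$ and $M_0$,
then
\[
\big\|\sup\nolimits_{t\le T}|x_t-x'_t|\big\|_2\le C\|x_0-x'_0\|_2^\theta .
\]
\end{itemize}
\end{thm}

\begin{proof}
Any two pairs that satisfy the estimates of Lemma \ref{apriori} satisfy condition (i)
of Lemma \ref{stab}, with fixed $c_*,C_*$. Let $\tau$ be the corresponding constant.
Fix a partition of $[0,T]$ into $n$ intervals of length at most $\tau$, on each of
which the speed in Lemma \ref{length} has integral at most $1$. To pass from one
interval to the next we use
\begin{equation}\label{interp}
\|\xi\|_4\le\|\xi\|_2^{1/3}\|\xi\|_8^{2/3},
\end{equation}
where the $L^8$ norms are bounded by Lemma \ref{apriori}.

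\medskip\noindent\emph{Convergence of $x^\epsilon$.}
By (c) and the monotonicity of $\partial\Pi$, we have
$\langle x^\epsilon-x^{\epsilon'},\dif k^\epsilon-\dif k^{\epsilon'}\rangle\ge-\dif S$
with
\[
\dif S=\big(|x^\epsilon-J_\epsilon x^\epsilon|+|x^{\epsilon'}-J_{\epsilon'}x^{\epsilon'}|\big)
\big(\dif\V{k^\epsilon}+\dif\V{k^{\epsilon'}}\big).
\]
The total mass of $\dif S$ has $L^2$ norm at most
$C(\|D_\epsilon\|_4+\|D_{\epsilon'}\|_4)$, which tends to $0$ as
$\epsilon,\epsilon'\to0$ by Lemma \ref{gap}. Apply Lemma \ref{stab}, with $V=0$ and
$G=0$, on the intervals of the partition in turn. Together with \eqref{interp}, it
shows that $(x^\epsilon)$ is Cauchy in $L^2(\Omega;C([0,T];\mR^m))$.

Let $x$ be the limit and $\mu_t$ its marginals. Then $x$ is adapted to the augmented
filtration of $x_0$ and $B$, and $\mE\sup_t|x_t|^4<\infty$ by Fatou's lemma. Also
$\sup_tW_2(\mu^\epsilon_t,\mu_t)\to0$. Hence $\mu$ has the same speed $Ct^{-3/4}$,
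which is the inequality in (2).

\medskip\noindent\emph{The limit is a solution.}
By (A1) and \eqref{pen}, the processes
$U^\epsilon=\int_0^\cdot H(x^\epsilon,\mu^\epsilon)\dif k^\epsilon$ converge in the
same space to
\[
U=x_0-x+\int_0^\cdot f(x,\mu)\dif t+\int_0^\cdot g(x,\mu)\dif B .
\]
Choose a sequence $\epsilon\to0$ along which, almost surely, $x^\epsilon\to x$,
$J_\epsilon x^\epsilon\to x$ and $U^\epsilon\to U$ uniformly. By Fatou's lemma, for
almost every $\omega$ there is a further subsequence along which
$\V{U^\epsilon}_0^T$ is bounded. So $U$ has finite variation. Define
$k=\int_0^\cdot H^{-1}(x,\mu)\dif U$. It is continuous and adapted to the same
filtration as $x$, and Definition \ref{sol}(iii) holds.

By (c), for every continuous $y$ and all $s\le t$,
\[
\int_s^t\big\langle H^{-1}(x^\epsilon,\mu^\epsilon)(y-J_\epsilon x^\epsilon),\dif U^\epsilon\big\rangle
+\int_s^t\Pi(J_\epsilon x^\epsilon)\dif u\le\int_s^t\Pi(y)\dif u .
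\]
Along the subsequence just chosen, the first integral converges to
$\int_s^t\langle y-x,\dif k\rangle$ by the Helly--Bray theorem. For the second we use
Fatou's lemma and the lower semicontinuity of $\Pi$. This gives \eqref{vi}, so
$(x,k)$ is a strong solution.

\medskip\noindent\emph{Uniqueness and stability.}
Let $(x',k')$ be any solution driven by $B$, with an initial value $x'_0$ as in (3).
Lemma \ref{apriori} applies to both solutions, and Lemma \ref{cepa}(ii) allows $S=0$.
Condition (ii) of Lemma \ref{stab} concerns only the solution constructed above. So
on each interval $[s,t]$ of the partition,
\[
\big\|\sup\nolimits_{[s,t]}|x-x'|\big\|_2\le C\|x_s-x'_s\|_4\le C\|x_s-x'_s\|_2^{1/3}.
\]
Iterating gives (3) with $\theta=3^{-n}$. If $x'_0=x_0$, then $x'=x$. The equation
then gives $H(x,\mu)\dif k'=H(x,\mu)\dif k$, so $k'=k$.

Thus, on any probability space, every solution is obtained as above from the
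solutions of \eqref{pen}. The law of $(x^\epsilon,U^\epsilon)$ depends only on the
law of $x_0$. Uniqueness in law follows.
\end{proof}

\subsection{Examples}

In the examples $m=2$, and a point of $\mR^2$ is written $x=(y,z)$.

\begin{exa}
Let $\Pi$ be the convex indicator of a closed convex set $\mathscr O$ with nonempty
interior, and let $x_0\in\mathscr O$. Let $f,g$ be Lipschitz, with $g$ bounded. Take
\[
H(x,\mu)=\begin{pmatrix}5+\sin y+\cos W_2(\mu,\delta_0)&0\\
0&4+e^{\cos z}+(W_2(\mu,\delta_0)\wedge1)\end{pmatrix}.
\]
This is the law-dependent matrix of \cite[Example 3.4]{WHY}, with the trigonometric
functions applied to coordinates. It lies outside the uniqueness theorem of that
paper. Theorem \ref{main} gives a unique strong solution.

The theorem also covers $H(x,\mu)=\int\Theta(x,x')\mu(\dif x')$, where $\Theta$ is
symmetric-matrix valued, bounded, uniformly positive and Lipschitz, and
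$\nabla_x\Theta$ is Lipschitz in $x$ uniformly in $x'$. No derivative in $x'$ is
needed.
\end{exa}

The next two examples have $d=1$ and satisfy (A1), (A2), (A4) and (A5), but not (A3).
They also satisfy the normalizations $\Pi\ge\Pi(0)=0$ and
$f(0,\delta_0)=g(0,\delta_0)=0$ of \cite{WHY}.

\begin{exa}[No solution]\label{exblow}
Let $\Pi$ be the convex indicator of the strip $\mR\times[-\frac\pi2,\frac\pi2]$, and let
\[
H(x)=\begin{pmatrix}2&-\sin z\\-\sin z&2\end{pmatrix},\qquad f=0,\qquad
g(x)=\begin{pmatrix}0\\y\end{pmatrix}.
\]
Take $x_0=(y_0,0)$ with $y_0\ge\max(4,16/T)$. We claim that there is no solution on
$[0,T]$, on any probability space, even if Definition \ref{sol}(i) is dropped.

For a solution we would have $\dif k=(0,\sin z)\dif\V{k}$, with $\dif\V{k}$ carried
by $\{|z|=\pi/2\}$. The equation then reads
\[
\dif y=\dif\V{k},\qquad\dif z=y\,\dif B-2\sin z\,\dif\V{k}.
\]
In particular $y\ge4$. The process $u=y+z^2/(2\pi)$ satisfies
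$\dif u=\frac{y^2}{2\pi}\dif t+\frac{yz}\pi\dif B$, so
\[
\dif\Big(\frac1u\Big)=-\frac{y^2}{u^2}\Big(\frac1{2\pi}-\frac{z^2}{\pi^2u}\Big)\dif t
-\frac{yz}{\pi u^2}\dif B .
\]
Here $y/u\ge4/(4+\pi/8)>0.9$ and $z^2/(\pi^2u)\le1/16$. Hence the drift is less than
$-1/16$, and the diffusion coefficient is bounded. It follows that
$0<\mE[1/u_T]\le1/y_0-T/16\le0$, a contradiction.
\end{exa}

\begin{exa}[Two solutions]\label{exnon}
That local Lipschitz continuity does not ensure uniqueness for McKean--Vlasov
equations was observed by Scheutzow \cite{Sch}. Oblique subgradients can produce the
same effect. Let $\Pi(x)=|x|^2/2$, $x_0=(1,0)$, $g(x)=(y,0)^*$ and
\[
H(x)=\begin{pmatrix}2&-\tanh z\\-\tanh z&2\end{pmatrix},\qquad
f(x,\mu)=\begin{pmatrix}2y-z\tanh z\\2z+\int z'\,\mu(\dif y',\dif z')\end{pmatrix}.
\]
Then $\dif k=x\,\dif t$, and \eqref{eq} becomes
\[
y_t=e^{B_t-t/2},\qquad\dot z_t=y_t\tanh z_t+\mE z_t,\qquad z_0=0 .
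\]
One solution is $z=0$. We construct another.

For a nondecreasing function $\phi:[0,T]\to[0,\infty)$, let $z^\phi$ solve
$\dot z=y\tanh z+\phi$ with $z_0=0$, and put $\Phi\phi(t)=\mE z^\phi_t$. The process
$z^\phi$ is nonnegative and nondecreasing in $t$ and in $\phi$. Moreover
$\Phi\phi(t)\le t+\int_0^t\phi\,\dif u$, so $\Phi$ preserves the bound
$\phi(t)\le e^t-1$.

Let $\phi_0(t)=\exp(-(t\wedge t_1)^{-2})$, where $t_1\le T$ is small. It satisfies
this bound. For $z=z^{\phi_0}$ and $0<t\le t_1$ we have
$z_{2t/3}\ge\frac t3e^{-9/t^2}$ and $(\log\sinh z)'\ge y$. On the event
$E_t=\{y\ge t^{-4}\text{ on }[2t/3,t]\}$ it follows that
\[
\sinh z_t\ge\frac t3\exp\Big(\frac1{3t^3}-\frac9{t^2}\Big)\ge\sinh1 .
\]
The event $E_t$ occurs if $B_{2t/3}\ge4\log(1/t)+2$ and $B-B_{2t/3}\ge-1$ on
$[2t/3,t]$. Hence $P(E_t)\ge\exp(-Ct^{-1}\log^2t)\ge e^{-1/t^2}$ when $t_1$ is small.
So $\Phi\phi_0\ge\phi_0$ on $[0,t_1]$, and on $[0,T]$ by monotonicity in $t$.

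The iterates $\Phi^j\phi_0$ increase to a function $\phi$ with
$\phi_0\le\phi\le e^t-1$. By Gronwall's lemma and monotone convergence,
$\Phi\phi=\phi$. Then $(y,z^\phi)$ is a second strong solution. Its supremum has
moments of all orders, because $0\le z^\phi_t\le\int_0^Ty_u\dif u+e^T$.
\end{exa}

\begin{thebibliography}{99}\small

\bibitem{ADRST} D. Adams, G. dos Reis, R. Ravaille, W. Salkeld, J. Tugaut, Large
deviations and exit-times for reflected McKean--Vlasov equations with
self-stabilizing terms and superlinear drifts, arXiv:2005.10057.

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric
Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BC} P. B\'enilan, M. G. Crandall, Regularizing effects of homogeneous
evolution equations, in \emph{Contributions to Analysis and Geometry}, Johns Hopkins
Univ. Press, 1981, 23--39.

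\bibitem{BCC} F. Bolley, J. A. Ca\~nizo, J. A. Carrillo, Stochastic mean-field limit:
non-Lipschitz forces and swarming, \emph{Math. Models Methods Appl. Sci.} 21 (2011),
2179--2210.

\bibitem{BCCH} P. Briand, P. Cardaliaguet, P.-\'E. Chaudru de Raynal, Y. Hu, Forward
and backward stochastic differential equations with normal constraints in law,
arXiv:1903.01114.

\bibitem{CD} R. Carmona, F. Delarue, \emph{Probabilistic Theory of Mean Field Games
with Applications I}, Springer, 2018.

\bibitem{C} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26
(1998), 500--532.

\bibitem{Chi} H. Chi, Multivalued stochastic McKean--Vlasov equation, \emph{Acta
Math. Sci. Ser. B} 34 (2014), 1731--1740.

\bibitem{DI} P. Dupuis, H. Ishii, SDEs with oblique reflection on nonsmooth domains,
\emph{Ann. Probab.} 21 (1993), 554--580.

\bibitem{GRR} A. M. Gassous, A. R\u a\c scanu, E. Rotenstein, Stochastic variational
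inequalities with oblique subgradients, \emph{Stochastic Process. Appl.} 122 (2012),
2668--2700.

\bibitem{HST} P. D. Hinds, A. Sharma, M. V. Tretyakov, Well-posedness and
approximation of reflected McKean--Vlasov SDEs with applications, \emph{Math. Models
Methods Appl. Sci.} 35 (2025), 1845--1887.

\bibitem{LS} P.-L. Lions, A.-S. Sznitman, Stochastic differential equations with
reflecting boundary conditions, \emph{Comm. Pure Appl. Math.} 37 (1984), 511--537.

\bibitem{NW} N. Ning, J. Wu, Well-posedness and propagation of chaos for
McKean--Vlasov stochastic variational inequalities, arXiv:2402.11053.

\bibitem{Sch} M. Scheutzow, Uniqueness and non-uniqueness of solutions of
Vlasov--McKean equations, \emph{J. Austral. Math. Soc. Ser. A} 43 (1987), 246--256.

\bibitem{S} A.-S. Sznitman, Nonlinear reflecting diffusion process, and the
propagation of chaos and fluctuations associated, \emph{J. Funct. Anal.} 56 (1984),
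311--336.

\bibitem{WHY} H. Wu, J. Hu, C. Yuan, McKean--Vlasov multivalued stochastic
differential equations with oblique subgradients and related stochastic control
problems, arXiv:2207.11422 (July 2022).

\end{thebibliography}
\end{document}
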